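# Minimax Estimation of Approximately Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak convexity measures nonconvexity by its worst value, so one concave kink destroys it. We study a graded notion: a function has *order* $p$ if, for every $\delta$, it agrees outside a set of measure $\delta$ with a function whose Hessian is at least $-\sigma\delta^{-1/p}I$. For $p\ge1$ and $C^2$ functions, we prove that an $L^p$ bound on the negative part of the Hessian implies this property. For bounded Lipschitz functions of order $p$ on $[0,1]^d$, with uniform design and Gaussian noise, we determine the minimax squared $L^2$ risk up to logarithmic factors, for every fixed $d$ and $p$. For $d\ge5$, the convex regression exponent $4/(d+4)$ survives exactly when $p\ge2(d-1)/(d+2)$. This threshold is strictly above the Sobolev one. For $d\ge4$, one $\ell_1$-penalized least squares program, of size polynomial in the sample size, attains all these rates up to logarithms without knowing $p$ or $\sigma$.

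## 1 Introduction

Shape restrictions allow us to estimate a function without assuming that it is smooth. Bounded Lipschitz convex functions of $d$ variables have metric entropy of order $\epsilon^{-d/2}$ [Bronshtein, 1976]. Their minimax squared error is therefore $n^{-4/(d+4)}$, as for twice differentiable functions.

Exact convexity is seldom credible. Sun & Yu [2019] proposed to quantify approximate convexity by the modulus of weak convexity. They noted that subtracting a bounded quadratic barely changes the entropy, and obtained the rate $n^{-2/d}\log n$ for $d>4$. The modulus, however, is a supremum, and it is infinite as soon as the function has one sharp peak. This leaves open the question behind their proposal: how much nonconvexity can we allow before estimation becomes harder?

Later work has clarified the two extremes. For convex functions, least squares is suboptimal in high dimension [Kur et al., 2024; Wang, 2026], while Kur & Putterman [2022] attain the minimax rate up to logarithms in polynomial time, given the design distribution. Siahkamari et al. [2020] fit differences of convex functions, and Balázs [2025] uses such fits to nearly attain the Lipschitz rate $n^{-2/(d+2)}$. There is also a classical two-sided theory: Sobolev balls $W^{2,p}$, $p\ge1$, have $L^2$ entropy $\epsilon^{-d/2}$ when $p>2d/(d+4)$ [Birman & Solomyak, 1967]. To our knowledge, sharp rates under a one-sided integral condition have not been determined.

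*We find the minimax exponent for a scale of bounded Lipschitz classes whose rates run from that of Lipschitz regression to that of convex regression, in every dimension.*

In §2 we give two examples. In §3 we define the classes and show that they contain the functions whose pointwise nonconvexity is bounded in $L^p$, $p\ge1$. In §4 we compute their entropy up to logarithms. In §5 we derive the minimax rates and, for $d\ge4$, an adaptive estimator. We interpret the results in §6 and conclude in §7. Proofs are in the appendix.

## 2 Motivating Examples

Let $\Omega=[0,1]^d$, and write $|S|$ for Lebesgue measure. Call $g$ *$\tau$-weakly convex* if $g+\frac\tau2\|x\|^2$ is convex. In the convention of Sun & Yu [2019], its modulus is at least $-\tau/2$.

**A concave kink.** Let $f=-\operatorname{dist}(\cdot,A)$, where $A$ is an affine subspace of codimension $j\ge1$ meeting the interior of $\Omega$. For $j=d$ this is an isolated peak, a continuous analogue of the outlier discussed by Sun and Yu. The function is not weakly convex. Within distance $t$ of $A$, replace it by $-\operatorname{dist}^2/(2t)-t/2$. The result is $t^{-1}$-weakly convex, and we have changed $f$ on a set of measure $O(t^j)$. Discarding a fraction $\delta$ of the domain thus leaves a modulus of order $\delta^{-1/j}$.

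**A wrinkled ridge.** Round off the convex ridge $|x_1-\frac12|$ in a slab of thickness $a$. Its curvature across the slab is of order $1/a$. Now add bumps of height $ca$, thickness $a$ and width $h\ge a$ inside the slab. For small $c$, the ridge absorbs their curvature across the slab. The remaining negative curvature is only of order $a/h^2$, on a set of measure $O(a)$. A convex ridge can therefore carry many bumps at little cost in nonconvexity. This example will determine the threshold for $d\ge5$.

## 3 Approximately Convex Functions

Define the *trimmed modulus*
$$\tau_f(\delta)=\inf\{\tau\ge0:\ |\{f\ne g\}|\le\delta\text{ for some $\tau$-weakly convex $g$ on }\operatorname{int}\Omega\}.$$
For $0<p\le\infty$ and fixed $\sigma,L>0$, let $\mathcal{AC}_p$ consist of the $L$-Lipschitz functions $f:\Omega\to[-L,L]$ such that
$$\tau_f(\delta)\le\sigma\delta^{-1/p}\qquad\text{for all }\delta\in(0,1).\tag{1}$$
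The classes decrease with $p$, and $p=\infty$ gives weak convexity. The exceptional sets are arbitrary measurable sets.

A second natural measure of nonconvexity is the pointwise modulus $\theta_f(x)=\max\{0,-\lambda_{\min}(\nabla^2f(x))\}$. It controls the first.

**Theorem 1.** *For $f\in C^2(\Omega)$ and $1\le p<\infty$, we have $\tau_f(\delta)\le C_d\|\theta_f\|_{L^p}\,\delta^{-1/p}$, where $C_d$ depends only on $d$.*

This is a one-sided counterpart of the Lusin property of Sobolev functions [Calderón & Zygmund, 1961; Liu, 1977]. It assumes no bound on the positive part of the Hessian. For $1\le p<\infty$, let $\mathcal D_p$ be the class of $L$-Lipschitz $C^2$ functions $f:\Omega\to[-L,L]$ with $\|\theta_f\|_{L^p}\le\sigma$. By Theorem 1, every upper bound below for $\mathcal{AC}_p$ also holds for $\mathcal D_p$.

## 4 Sparse Approximation

Set $\bar p=\max\{p,1\}$ and
$$\gamma=\max\Big\{\frac d2,\ \frac{(d-1)(1+1/\bar p)}3,\ \frac{2(d-p)}{p+2}\Big\},\qquad p_*=\max\Big\{\frac{2(d-1)}{d+2},\ \frac{2d}{d+4}\Big\},$$
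with $\gamma=d/2$ for $p=\infty$. Then $p_*<2$, and $\gamma=d/2$ exactly when $p\ge p_*$.

Constants in $\lesssim$ may depend on $d,p,\sigma,L$ and on the fixed parameters introduced in §5. Constants in $\lesssim_d$ depend only on $d$. Let $H_\epsilon$ denote the logarithm of the covering number in $L^2(\Omega)$, and put $\ell=\log(1/\epsilon)$.

**Theorem 2.** *For $d\ge1$, $0<p\le\infty$ and small $\epsilon$,*
$$\epsilon^{-\gamma}\lesssim H_\epsilon(\mathcal{AC}_p)\lesssim\epsilon^{-\gamma}\ell^{\gamma+3}.$$
*The same bounds hold for $\mathcal D_p$, $1\le p<\infty$.*

The proof also gives an expansion suited to computation.

**Theorem 3.** *Let $d\ge4$, $f\in\mathcal{AC}_p$, and let $\epsilon$ be small. There is a signed measure $\nu$ on parallelepipeds $R\subset[-1,2]^d$ such that*
$$\Big\|f-\int\mathbf 1_R\,d\nu\Big\|_{L^2(\Omega)}\lesssim\epsilon\ell,\qquad\int|R|^{1/2}d|\nu|\lesssim\epsilon^{1-\gamma/2}\ell^{9/4},\qquad\int d|\nu|\lesssim\epsilon^{-\gamma}\ell^{3/2}.$$
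*If $d\ge5$ and $p>p_*$, all factors of $\ell$ can be omitted.*

We write $f$ as a telescoping sum of weakly convex functions with doubling moduli. Each increment has small support, and it is nearly affine on the Macbeath regions of a convex function [Ewald et al., 1970]. We count these regions through the reciprocity of primal and polar volumes, an idea we take from Arya et al. [2020]. The new step is to bound the polar volume that the exceptional sets can carry (Proposition 14).

## 5 Estimating Approximately Convex Functions

We observe $n$ independent copies of $(X,Y)$, where $Y=f(X)+\xi$. For upper bounds we assume that
$$\text{the law $\mathsf P$ of $X$ has density at most $b$ on }\Omega,\qquad\mathsf E[e^{t\xi}\mid X]\le e^{\varsigma^2t^2/2}\quad(t\in\mathbb R).\tag{2}$$
Define
$$\beta=\frac2{2+\gamma}=\min\Big\{\frac4{d+4},\ \frac6{d+5+(d-1)/\bar p},\ \frac{p+2}{d+2}\Big\}.$$

**Theorem 4.** *Let $d\ge1$ and $0<p\le\infty$. For uniform $X$, independent $\xi\sim N(0,\varsigma^2)$ with $\varsigma>0$, and large $n$,*
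$$n^{-\beta}\lesssim\inf_{\hat f}\sup_{f\in\mathcal{AC}_p}\mathsf E\|\hat f-f\|_{L^2(\mathsf P)}^2\lesssim n^{-\beta}\log^3n.$$
*The upper bound needs only (2). Both bounds also hold for $\mathcal D_p$, $1\le p<\infty$.*

For $d\ge4$ a convex program suffices. Let $\mathcal R$ consist of the parallelepipeds $z_0+\sum_{j=1}^d[0,1]z_j$ with all $z_j\in n^{-4}\mathbb Z^d\cap[-4,4]^d$. For $\alpha\in\mathbb R^{\mathcal R}$, put
$$\lambda=\sqrt{\frac{\log n}n},\qquad\omega_R=|R|^{1/2}+\lambda,\qquad\|\alpha\|_\omega=\sum_R\omega_R|\alpha_R|,\qquad G_\alpha=\sum_R\alpha_R\mathbf 1_R.$$
Solve
$$\hat\alpha\in\operatorname*{argmin}_{\|\alpha\|_\omega\le n}\ \frac1n\sum_{i=1}^n\big(Y_i-G_\alpha(X_i)\big)^2+\kappa\lambda\|\alpha\|_\omega,\tag{3}$$
and let $\hat f$ be $G_{\hat\alpha}$ clipped to $[-L,L]$.

**Theorem 5.** *Assume (2) and $d\ge4$. Fix $\kappa\ge\kappa_0(d,L,b,\varsigma)$, a sufficiently large constant. For every $p$ and $\sigma$, and large $n$,*
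$$\sup_{f\in\mathcal{AC}_p}\mathsf E\|\hat f-f\|^2_{L^2(\mathsf P)}\lesssim n^{-\beta}\log^3n.$$
*If $d\ge5$ and $p>p_*$, the bound improves to $(\log n/n)^{4/(d+4)}$.*

The statistical argument is the familiar slow rate for $\ell_1$ approximation, which needs no incoherence of the dictionary [Barron et al., 2008; Massart & Meynet, 2011]. Theorem 3 is what makes that rate nearly optimal here.

## 6 Why This Threshold?

### 6.1 Three regimes

For $d\ge5$, let $p_1=\max\{1,2(d-1)/(d+5)\}$. Theorem 4 reads as follows.

| Order | Exponent $\beta$ | Hardest functions |
|---|---|---|
| $0<p\le p_1$ | $\frac{p+2}{d+2}$ | small steep bumps |
| $p_1\le p\le\frac{2(d-1)}{d+2}$ | $\frac{6p}{(d+5)p+d-1}$ | wrinkled ridges |
| $p\ge\frac{2(d-1)}{d+2}$ | $\frac4{d+4}$ | smooth functions |

For $d\le4$ the middle regime disappears, and the transition is at $2d/(d+4)$. As $p\downarrow0$, the exponent tends to the Lipschitz exponent $2/(d+2)$.

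Since $p_*<2$, square integrable nonconvexity does not change the exponent in any dimension. Neither do the concave kinks of §2 with codimension at least two. For bounded Lipschitz weakly convex functions and $d\ge5$, Theorem 5 replaces the exponent $2/d$ of Sun & Yu [2019] by the optimal one.

### 6.2 No decomposition into convex and smooth parts

Sun and Yu bound entropy by splitting a function into a convex part and a simple remainder. The Sobolev analogue of that splitting fails.

**Corollary 6.** *Let $d\ge5$ and $2d/(d+4)<p<2(d-1)/(d+2)$. There is no constant $C$ such that every $f\in\mathcal D_p$ equals $u+v$ with $u$ convex, $\|u\|_\infty\le C$ and $\|v\|_{W^{2,p}}\le C$.*

Indeed, both summands would range over classes of entropy $O(\epsilon^{-d/2})$ [Guntuboyina & Sen, 2013; Birman & Solomyak, 1967]. This contradicts Theorem 2, since $\gamma>d/2$ in this range.

## 7 Conclusions

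Trimming the modulus of weak convexity gives a notion of approximate convexity that tolerates kinks. For bounded Lipschitz functions on the cube, we have determined its entropy and minimax exponents for all orders and dimensions. We have not determined the exact logarithmic factors. Program (3) has $n^{O(d^2)}$ variables, so it establishes tractability in fixed dimension but is not a practical algorithm.

## Appendix A Proof of Theorem 1

We project onto the convex functions and examine each flat face of the projection. The optimality condition on faces is of the sweeping type in Rochet & Choné [1998]. The contraction property (4) is obtained in the spirit of Caravenna & Daneri [2010]. Both are proved below.

**Lemma 7.** *Let $1\le k\le d$, and let $K\subset\mathbb R^k$ be a convex body with $B(0,1)\subset K\subset B(0,k)$. Let $m$ be a probability measure on $K$ such that, for $X\sim m$,*
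$$\operatorname{Law}\big((1-t)X+tz\big)\le(1-t)^{-d}m\qquad(z\in K,\ 0\le t<1).\tag{4}$$
*Let $e\in C^2(K)$ satisfy $\nabla^2e\succeq(\tau-\theta)Q$, where $\tau>0$, $\theta\ge0$ is continuous, and $Q\succeq0$ has operator norm one. If $\int e\phi\,dm\le0$ for all convex $\phi:\mathbb R^k\to\mathbb R$, then $\int\theta\,dm\ge c_d\tau$ for a constant $c_d>0$.*

*Proof.* We first bound the density of $m$. By (4),
$$m\big(B(\tfrac{x+z}2,\tfrac\rho2)\big)\ge2^{-d}m(B(x,\rho)).$$
Summing over a maximal $3\rho$-separated set of $z\in B(0,1)$ gives $m(B(x,\rho))\lesssim_d\rho^k$. Thus $m$ has a density $\varrho\lesssim_d1$. Averaging (4) over uniform $z\in K$, with $1-t=\delta/(k+1)$, gives $\varrho\ge c(d,\delta)>0$ on $(1-\delta)K$.

Suppose the lemma fails. Take a sequence of examples, with $k$ fixed, such that $\tau_j^{-1}\int\theta_j\,dm_j\to0$. Rescale $(e_j,\tau_j,\theta_j)$ so that $\tau_j+\|e_j\|_{L^1(m_j)}=1$. For $x\in K_j$ and $z\in B(0,\frac12)$,
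$$e_j(x)\ge2e_j(\tfrac{x+z}2)-e_j(z)-C\int_0^1\theta_j((1-t)x+tz)\,dt.$$
Average over $z$. The first two terms become bounded, by the lower density bound on $\frac34K_j$. The last tends to zero in $L^1(m_j)$: use (4) for $t\le\frac12$, and the same density bound for $t\ge\frac12$. Hence
$$\int(e_j^--C)_+\,dm_j\to0.\tag{5}$$

Pass to a subsequence with $K_j\to K$, $Q_j\to Q$, $\tau_j\to\tau$, and $\varrho_j\to\varrho$ weak-$*$. Locally in $\operatorname{int}K$, the $e_j$ are bounded in $L^1$ and $\Delta e_j\ge-k\theta_j$, where $\theta_j\to0$ in $L^1$. Testing against cutoffs bounds $\Delta e_j$ in $L^1_{\rm loc}$. A further subsequence therefore converges in $L^1_{\rm loc}$ to some $e$ with $\nabla^2e\succeq\tau Q$. In particular $e$ is convex.

By (5) and the upper density bound, $e_j^-m_j$ converges weakly to $e^-\varrho\,dx$. Along a subsequence, $e_j^+m_j$ converges to $e^+\varrho\,dx+\nu$, with $\nu\ge0$ supported on $\partial K$. Thus
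$$\int\phi e\varrho\,dx+\int\phi\,d\nu\le0\qquad\text{for all convex }\phi.$$
Taking for $\phi$ the positive part of a supporting affine function of $e$ shows that $e\le0$. Next take the gauge of $K$ minus one, which is negative inside $K$ and zero on $\partial K$. This gives $e=0$, and hence $\tau=0$.

Testing with constants gives $\int e_j\,dm_j=0$, so $\|e_j\|_{L^1(m_j)}=2\int e_j^-dm_j\to0$. This contradicts the normalization. ∎

*Proof of Theorem 1.* Fix $\tau>0$. Let $w$ be the $L^2(\Omega)$ projection of $F=f+\frac\tau2\|x\|^2$ onto the closed cone of convex functions, taken lower semicontinuous on $\Omega$. Put $e=F-w$. Disintegrate Lebesgue measure along $x\mapsto\nabla w(x)$. The conditional law $m_q$ given $\nabla w=q$ is carried by the compact convex face
$$\Phi_q=\{x\in\Omega:w(x)=q\cdot x-w^*(q)\},$$
where $w^*$ is the convex conjugate.

*Optimality on faces.* Let $\phi$ be convex on $\mathbb R^d$, and let $\chi\ge0$ be continuous with compact support. The function
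$$w_\eta(x)=\sup_q\{q\cdot x-w^*(q)+\eta\chi(q)\phi(x)\}$$
is convex. As $\eta\downarrow0$, the quotient $(w_\eta-w)/\eta$ stays bounded and tends to $\chi(\nabla w)\phi$ wherever $w$ is differentiable. The projection inequality gives $\int e\,\chi(\nabla w)\phi\le0$. Using a countable dense family of $\phi$, we conclude that for almost every $q$, $\int e\phi\,dm_q\le0$ for all convex $\phi$.

*Contraction on faces.* Let $z(q)\in\Phi_q$ be a Borel selection, and put $T(x)=(1-t)x+tz(\nabla w(x))$. By Lusin's theorem, almost all of $\Omega$ is exhausted by compact sets $A\subset\operatorname{int}\Omega$ on which $w$ is differentiable and such that $z$ is continuous on $\nabla w(A)$.

Choose distinct $q_i$ dense in $\nabla w(A)$. Partition $\Omega$ into convex cells according to which $i\le J$ maximizes $q_i\cdot x-w^*(q_i)$. The closed $i$th cell contains $z(q_i)$. So the map $T_J(x)=(1-t)x+tz(q_i)$ sends that cell into itself, and it pushes Lebesgue measure to at most $(1-t)^{-d}$ times Lebesgue measure.

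On $A$, the maximizing $q_i$ tends to $\nabla w(x)$ as $J\to\infty$, so $T_J\to T$. The same bound therefore holds for $T$. In particular $w$ is differentiable at $T(x)$ for almost every $x$, and then $\nabla w(T(x))=\nabla w(x)$. The bound thus disintegrates. Apply it to rational $t$ and to the nearest points of $\Phi_q$ to rational points. By continuity, almost every $m_q$ satisfies (4) on $\Phi_q$.

*Conclusion.* If $\Phi_q$ is a point, testing with constants gives $e=0$ there. Otherwise, normalize $\Phi_q$ by John's theorem. Since $w$ is affine on it, Lemma 7 applies to a multiple of $e$ and gives $\int\theta_f\,dm_q\ge c_d\tau$. By Jensen's inequality,
$$|\{e\ne0\}|\le(c_d\tau)^{-p}\int\theta_f^p.$$
Take $g=w-\frac\tau2\|x\|^2$. ∎

## Appendix B Geometric Preliminaries

In Appendices B–D, $f\in\mathcal{AC}_p$ and $p<2$. This loses nothing, because the classes are nested and $p_*<2$.

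"Periodic" means $2\mathbb Z^d$-periodic. Periodic sets and functions are measured on $\mathbb T=\mathbb R^d/2\mathbb Z^d$. When we apply Fubini's theorem to a jointly periodic kernel, the outer variable ranges over $\mathbb T$ and the inner one over $\mathbb R^d$.

**Lemma 8.** *There is $\Lambda=\Lambda(d,L)\ge1$ with the following property. For every large $\tau_0$, with $\tau_k=2^k\tau_0$, there are periodic $\Lambda$-Lipschitz functions $\bar f,g_{-1},g_0,\dots$, bounded by $\Lambda$, such that $f=\bar f-g_{-1}$ on $\Omega$, each $g_k$ is $(\tau_k/2)$-weakly convex, and*
$$\|g_k-\bar f\|_\infty\le\Lambda/\tau_k,\qquad|\{g_k\ne\bar f\}|\lesssim\tau_k^{-p}\qquad(k\ge0).$$

*Proof.* Let $t=\tau_k/4$. By (1), $f$ and its gradient agree with those of a $t$-weakly convex function on a set $G$ with $|\Omega\setminus G|\lesssim t^{-p}$. Let $\tilde g$ be the supremum of the paraboloids
$$f(y)+\nabla f(y)\cdot(x-y)-\tfrac t2\|x-y\|^2\quad(y\in G),\qquad f(y)-\tfrac{L^2}t-\tfrac t2\|x-y\|^2\quad(y\in\Omega).$$
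Then $\tilde g$ is $t$-weakly convex, equals $f$ on $G$, and is at least $f-L^2/t$ on $\Omega$. Each paraboloid is at most $f(x)+2L\|x-y\|-\frac t2\|x-y\|^2$. So $\tilde g\le f+2L^2/t$, and only centers with $\|x-y\|\le5L/t$ matter near $x$. Consequently $\tilde g$ is $7L$-Lipschitz on $\Omega$.

Let $\pi(x)_i=\operatorname{dist}(x_i,2\mathbb Z)$, and let $\{\cdot\}$ denote the fractional part. Set
$$g_{-1}=7L\sum_i\{x_i\}(1-\{x_i\}),\qquad g_k=\tilde g\circ\pi+g_{-1},\qquad\bar f=f\circ\pi+g_{-1}.$$
Reflection creates downward jumps of at most $14L$ in the normal derivative across the faces of the unit cubes. The upward jumps of $g_{-1}$ compensate for them. Thus $g_k$ is $(t+14L)$-weakly convex, and $\tau_0\ge56L$ suffices. ∎

Fix $\tau_0\ge1$ so large that $s_0=\tau_0/(10d)$ also satisfies $s_0^2\ge12\Lambda\tau_0$.

Call $(h,\tau,a)$ *admissible* if $h$ is periodic, $\Lambda$-Lipschitz and $(\tau/2)$-weakly convex, $\tau\ge\tau_0$, and $0<a\tau\le s_0^2$. We call $a$ the *height*. For such a triple define
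$$s=\sqrt{a\tau},\qquad r=\sqrt{a/\tau},\qquad F_y(z)=h(z)+\tfrac\tau2\|z-y\|^2,\qquad w=F_0,$$
$$P(y)=\operatorname{argmin}F_y,\qquad Z(y,a)=\{z:F_y(z)\le\min F_y+a\},$$
$$M(x,a)=\{v:w(x+v)+w(x-v)-2w(x)\le a\},\qquad D(x)=r^d/|M(x,a)|.$$
We omit $a$ when it is clear. Note that $r\le1/(10d)$.

The proximal map $P$ is $2$-Lipschitz, and $y$ is the parameter of Minty [1962] on the graph of $\partial h$. The Macbeath region $M(x)$ is a symmetric convex body with
$$B(0,ca)\subset M(x)\subset B(0,\sqrt2r),\qquad c=c(\Lambda,s_0)>0.$$
For $t\ge1$, convexity gives
$$M(x,ta)\subset tM(x,a),\qquad Z(y,ta)-P(y)\subset t\big(Z(y,a)-P(y)\big).\tag{6}$$
After subtracting a supporting affine function at $x$, we have $0\le w\le ta$ on $x+tM(x)$ for $0\le t\le1$. For a set $S$, write $S^+=\bigcup_{x\in S}(x+M(x)/64)$.

**Lemma 9.** *If $z\in x+M(x)/8$, then $M(x)/4\subset M(z)\subset4M(x)$.*

*Proof.* If $z\in x+M(x)/2$, then $z\pm M(x)/2\subset x+M(x)$. Hence $M(x)/2\subset M(z,2a)\subset2M(z)$. Under the stated hypothesis this gives $x\in z+M(z)/2$, so we can exchange the two points. ∎

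**Lemma 10.** *Let $u$ be convex with $u-w$ periodic, and let $U=\{|u-w|>a/4\}$. Then $|U^+|\lesssim_d|\{u\ne w\}|$.*

*Proof.* Let $x\in U$ and $v\in M(x)/128$. If $u=w$ at $x-v$, $x+v$ and $x+2v$, convexity gives
$$2w(x+v)-w(x+2v)\le u(x)\le\tfrac12\big(w(x+v)+w(x-v)\big).$$
Then $|u(x)-w(x)|\le a/64$, a contradiction. So $\{u\ne w\}$ occupies a fraction $\gtrsim_d1$ of $x+M(x)/64$. By Lemma 9, for every $x'\in U^+$,
$$\int_{\{u\ne w\}}\frac{\mathbf 1\{z\in x'+M(x')/8\}}{|M(x')|}\,dz\gtrsim_d1.$$
For fixed $z$, the integral of this kernel over $x'$ is $\lesssim_d1$, again by Lemma 9. Apply Fubini's theorem. ∎

**Lemma 11.** *For a periodic Borel set $S$:*

*(a)* $\ |\{y:Z(y)\cap S\ne\emptyset\}|\lesssim_d\int_{S^+}D^2$.

*(b)* $\ \int_SD^2\lesssim_d|\{y:\ x\in Z(y)\subset x+8dM(x)\text{ for some }x\in S\}|$.

*Proof.* Let $\Gamma(x,a)=\{y:x\in Z(y,a)\}$. Then $\tau\Gamma(x,a)$ is the $a$-subdifferential of $w$ at $x$. By John's theorem, $|M||M^\circ|$ is bounded above and below in terms of $d$, where $M^\circ$ is the polar body.

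(a) For $y,y'\in\Gamma(x,3a)$ and $v\in M(x)$, add the inequalities
$$F_y(x+v)\ge F_y(x)-3a,\qquad F_{y'}(x-v)\ge F_{y'}(x)-3a.$$
This gives $\tau(y-y')\cdot v\le7a$. Hence $|\Gamma(x,3a)|\lesssim_dr^{2d}/|M(x)|$.

If $x\in Z(y)\cap S$, then $x+M(x)\subset Z(y,3a)$. By Lemma 9,
$$\int_{S^+}\frac{\mathbf 1\{y\in\Gamma(x',3a)\}}{|M(x')|}\,dx'\gtrsim_d1.$$
Integrate over $y$.

(b) The support function of the $a$-subdifferential at $v$ is $\inf_{t>0}(w(x+tv)-w(x)+a)/t$ [Hiriart-Urruty & Lemaréchal, 1993, Ch. XI]. Let $v\in\partial M(x)$. Subtract a supporting affine function, so that $\phi(t)=w(x+tv)\ge\phi(0)=0$. For $t,t'>0$,
$$\frac{\phi(t)+a}t+\frac{\phi(-t')+a}{t'}\ge a.$$
This is clear if $\min(t,t')\le1$. Otherwise it follows from convexity and $\phi(1)+\phi(-1)=a$.

Thus $\Gamma(x,a)-\Gamma(x,a)\supset r^2M(x)^\circ$. By John's theorem, $\Gamma(x,a)$ contains a set $y_0+r^2M(x)^\circ/(2d)$. For $y\in y_0+r^2M(x)^\circ/(4d)$ it follows that
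$$F_y(x+v)\ge F_y(x)-a+\frac a{4d}\|v\|_{M(x)}\qquad\text{for all }v,$$
where $\|\cdot\|_{M(x)}$ is the gauge. So $x\in Z(y)\subset x+8dM(x)$ for a set of $y$ of measure $\gtrsim_dr^{2d}/|M(x)|$.

Integrate this over $x\in S$ with weight $1/|M(x)|$. For fixed $y$, the relevant $x$ lie in $Z(y)$ and satisfy $|M(x)|\gtrsim_d|Z(y)|$. Their weighted measure is therefore $\lesssim_d1$. ∎

**Cells.** Put $\eta=10^{-3}$ and $\eta'=\eta/(34\sqrt d)$. Choose a maximal family of disjoint sets $x_i+\eta'M(x_i)$ in $\mathbb R^d$. The *cell* $E_i$ is $x_i$ plus $\eta$ times the John ellipsoid of $M(x_i)$. Lemma 9, (6) and volume comparison give the following facts.

- The cells, shrunk by half, cover $\mathbb R^d$, since the sets $x_i+17\eta'M(x_i)$ do.
- A cell that meets a set $S$ lies in $S^+$.
- If two cells of heights in $\{a,2a\}$ meet, their Macbeath regions are comparable within a factor $32$. Each cell lies in the set $x_j+M(x_j)$ belonging to the other.
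- Each cell meets $O_d(1)$ cells of these two heights.

Normalizing smooth bumps gives a partition of unity $\varphi_i$ subordinate to the cells. Its derivatives up to order $d$ are $O_d(1)$ in affine coordinates that make $E_i$, or a cell meeting it, a unit ball.

## Appendix C Counting Cells

Call $y$ *narrow* if the orthogonal projection of $Z(y)$ onto some 2-plane has diameter at most $r/100$. Call $x$ *thin* if the second shortest semiaxis of the John ellipsoid of $M(x)$ is less than $c_1r$, where $c_1=1/(1600d^{3/2})$. For $d=1$ there are no narrow or thin points.

If $x$ is thin and $Z(y)\subset x+8dM(x)$, then $y$ is narrow. If $x$ is not thin, then $|M(x)|\gtrsim ar^{d-1}$, so $D(x)\lesssim1/s$. Lemma 11(b) gives
$$\int_{\{\text{thin}\}}D^2\le C_d|\{\text{narrow}\}|,\qquad\int_SD^2\le C_d|\{\text{narrow}\}|+C\frac{|S|}{s^2}.\tag{7}$$

The next lemma is a quantitative form of the fact that singularities of a convex function in two directions have codimension two [Alberti et al., 1992].

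**Lemma 12.** *Let $c_2=c_1/4$ and $K\ge c_2^{-2}$. Suppose $(h,\tau,a)$ and $(h,\tilde\tau,\tilde a)$ are admissible, where $\tilde\tau=\tau/K$ and $\tilde a=Kc_2^2a$. Let $\mathcal Y$ be the set of $y$ for which $Z(y)$ has a 2-dimensional projection of diameter at most $r/50$. Then*
$$|\mathcal Y|\lesssim_dK^{-2}\,|\{\text{narrow points of }(h,\tilde\tau,\tilde a)\}|.$$

*Proof.* Tildes refer to the second triple, so $\tilde s=c_2s$ and $\tilde r=Kc_2r$. Define
$$\Xi(y)=Ky-(K-1)P(y).$$
The optimality condition $\tau(y-P(y))\in\partial h(P(y))$ shows that $\tilde P\circ\Xi=P$. It also shows that $\Xi$ is a bijection, with the $2$-Lipschitz inverse $K^{-1}\mathrm{id}+(1-K^{-1})\tilde P$. Both maps descend to $\mathbb T$.

*Volume expansion.* Fix $y\in\mathcal Y$, with projection $\Pi$. For every $z$, optimality of $P(y+z)$ gives
$$F_y(P(y+z))-F_y(P(y))\le\tau z\cdot\big(P(y+z)-P(y)\big)\le2\tau\|z\|^2.\tag{8}$$
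For $\|z\|\le r$, (6) and (8) give $\|\Pi(P(y+z)-P(y))\|\le r/25$. So on the disc of radius $r$ in the range of $\Pi$, the continuous map
$$z\mapsto K^{-1}\Pi\big(\Xi(y+z)-\Xi(y)\big)$$
moves points by at most $r/25$. By Brouwer's theorem its image contains the disc of radius $r/2$.

The $r$-neighborhood of $\Xi(B(y,r))$ therefore has volume $\gtrsim_d(Kr)^2r^{d-2}$. This neighborhood lies in $\Xi(B(y,3r))$. Take a maximal $7r$-separated subset of $\mathcal Y$ in $\mathbb T$, and let $S$ be the union of the corresponding sets $P(B(y,3r))$. The sets $\Xi(B(y,3r))$ are disjoint and lie in $\tilde P^{-1}(S)$. By Lemma 11(a),
$$K^2|\mathcal Y|\lesssim_d|\tilde P^{-1}(S)|\lesssim_d\int_{S^+}\tilde D^2,$$
where $S^+$ is formed with the second triple. By (7), it remains to show that every point of $S^+$ is thin for that triple.

*Thinness.* Let $x\in P(B(y,3r))$, so $x\in Z(y,18a)$ by (8). Suppose $v\in\tilde M(x,a)$ and $\|v\|\le r$. Then $v\in M(x,2a)$, so $x\pm v\in Z(y,38a)$. By (6), $2\|\Pi v\|\le38r/50$.

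Every hyperplane through the origin meets the range of $\Pi$ in at least a line. Hence $\tilde M(x,a)$ contains no centered $(d-1)$-dimensional ball of radius $r$. For $x'\in x+\tilde M(x,\tilde a)/64$, Lemma 9 and (6) give
$$\tilde M(x',\tilde a)\subset4Kc_2^2\,\tilde M(x,a).$$
This set contains no such ball of radius $4Kc_2^2r=c_1\tilde r$. Thus $x'$ is thin. ∎

Now put $h_k=(g_k+g_{k-1})/2$ for $k\ge0$. By Lemma 8,
$$|\{h_k\ne h_j\}|\lesssim\tau_j^{-p}\qquad(0\le j\le k).\tag{9}$$

**Lemma 13.** *For $0<s\le s_0$, the narrow points of $(h_k,\tau_k,s^2/\tau_k)$ have measure $m(k,s)\lesssim\tau_k^{-p}s^{-2}$.*

*Proof.* Let $K=2^j\ge c_2^{-2}$, $k\ge j$ and $a=s^2/\tau_k$. Primes refer to $(h_{k-j},\tau_k,a)$, and $\mathcal Y'$ is the set in Lemma 12 for this triple. Let $U=\{|h_k-h_{k-j}|>a/4\}$.

Suppose that $y$ is narrow and that $Z'(y)$ misses $U$. Subtract a common constant so that $\min F'_y=0$. Then $F_y\le a/4$ at $P'(y)$, while $F_y\ge3a/4$ on $\partial Z'(y)$. So $F_y$ attains its minimum inside $Z'(y)$, and that minimum is at least $-a/4$. It follows that $Z'(y)\subset Z(y,2a)$, so $y\in\mathcal Y'$ by (6).

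For the other narrow points, apply Lemma 11(a), then (7), then Lemma 10 and (9), all for the primed triple. This gives
$$m(k,s)\le|\mathcal Y'|+C_d\int_{U^+}D'^2\le C_d'|\mathcal Y'|+C\tau_{k-j}^{-p}s^{-2}.$$
By Lemma 12, $|\mathcal Y'|\lesssim_dK^{-2}m(k-j,c_2s)$. Hence $\mu_k=\tau_k^p\sup_{s\le s_0}s^2m(k,s)$ satisfies
$$\mu_k\le C_d''K^{p-2}\mu_{k-j}+CK^p.$$
Since $p<2$, we can fix $K$ with $C_d''K^{p-2}\le\frac12$. For $k<j$ use $m(k,s)\le|\mathbb T|$. Thus $\sup_k\mu_k\lesssim1$. ∎

**Proposition 14.** *Let $(h_k,\tau,a)$ be admissible with $\tau=\tau_k$. If $N$ of its cells meet $\Omega$ and have total volume $\lesssim\tau^{-p}$, then*
$$N\lesssim N_k(a):=\Big(\frac\tau a\Big)^{d/2}\big(\tau^{-p}W\big)^{1/2},\qquad W=\min\Big\{\frac{k+1}{\tau^{\min(p,1)}},\ \frac{\tau^{-p}}{a\tau}\Big\}.$$

*Proof.* Let $S$ be the periodization of the union of these cells. Cauchy–Schwarz, bounded overlap and Lemma 9 give
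$$N^2\le\sum_i|E_i|\sum_i|E_i|^{-1}\lesssim\tau^{-p}r^{-2d}\int_SD^2.$$
We must show $\int_SD^2\lesssim W$. The second bound in $W$ follows from (7) and Lemma 13.

For the first, let $S'$ be the periodization of $\bigcup_i(x_i+33dM(x_i))$, so $|S'|\lesssim\tau^{-p}$. By Lemmas 9 and 11(b), $\int_SD^2\lesssim|P^{-1}(S')|$.

The measure $A\mapsto|P^{-1}(A)|$ is the Monge–Ampère measure of $w/\tau$, and its total mass on $\mathbb T$ is $|\mathbb T|$. Its absolutely continuous part has density $\det(I+\nabla^2h_k/\tau)$, where $\nabla^2$ is the Alexandrov Hessian [McCann, 1997]. This density is at least $1-d\theta_{h_k}/\tau$. Passing to the complement of $S'$,
$$|P^{-1}(S')|\le|S'|+\frac d\tau\int_{\mathbb T}\theta_{h_k}.$$
Alexandrov Hessians agree almost everywhere on $\{h_k=h_j\}$, so $\theta_{h_k}\le\tau_j/2$ there. By (9),
$$\int\theta_{h_k}\lesssim\sum_{j\le k}\tau_j^{1-p}\lesssim(k+1)\tau^{1-\min(p,1)}.\qquad∎$$

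## Appendix D Upper Bounds in Theorems 2 and 3

**One increment.** Fix $k$, and write $\tau=\tau_k$ and $\Delta_k=g_k-g_{k-1}$. The convex functions $u=g_k+\frac\tau2\|x\|^2$ and $v=g_{k-1}+\frac\tau2\|x\|^2$ have average $w=h_k+\frac\tau2\|x\|^2$.

At height $A$, consider only cells that meet $\Omega$. Call such a cell *active* if it meets $U_A=\{|\Delta_k|>A/2\}$. By Lemma 10, $|U_A^+|\lesssim\tau^{-p}$. So the active cells have total volume $\lesssim\tau^{-p}$, and there are $\lesssim N_k(A)$ of them.

There are no active cells once $A\ge6\Lambda\tau_0/\tau$. We use only heights below twice this value, and these are admissible.

Let $l_i$ be the difference of supporting affine functions of $u$ and $v$ at $x_i$. Then $|\Delta_k-l_i|\le2A$ on $x_i+M(x_i,A)$. On an inactive cell $|l_i|\le3A$, and so $|l_i|\lesssim A$ on $x_i+M(x_i,A)$. For inactive cells we replace $l_i$ by zero. In all cases,
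$$|\Delta_k-l_i|\lesssim A\quad\text{on }x_i+M(x_i,A).\tag{10}$$

Define two approximants on $\Omega$. The first, $J_{k,A}$, equals $l_i$ on the first active cell containing the point, and is zero if there is none. The second is $I_{k,A}=\sum_i\varphi_il_i$. Both errors are $O(A)$ and vanish outside $\{\Delta_k\ne0\}\cup U_A^+$. Hence both have $L^2$ norm $\lesssim A\tau^{-p/2}$.

**Choice of heights.** Put $a_k=\epsilon\tau_k^{p/2}$, and keep the $O(\ell)$ levels with $a_k\tau_k\le1$. If $k_\epsilon$ is the last of them, then
$$f=\sum_{k=0}^{k_\epsilon}\Delta_k+(\bar f-g_{k_\epsilon}),\qquad\|\bar f-g_{k_\epsilon}\|_{L^2}\lesssim\tau_{k_\epsilon}^{-1-p/2}\lesssim\epsilon.$$
Thus $\sum_kJ_{k,a_k}$ and $\sum_kI_{k,a_k}$ both approximate $f$ within $O(\epsilon\ell)$. We claim that
$$N_k(a_k)\lesssim\epsilon^{-\gamma}\ell^{1/2}.\tag{11}$$

If $p\le1$, use the first bound in $W$ throughout. If $p>1$, use it for $\tau\le\epsilon^{-2/(3p)}$, and use the second bound afterwards. Apart from the factor $(k+1)^{1/2}$, the resulting estimate is a power of $\tau$ on each interval. Its values at the endpoints are:

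| $\tau$ | $1$ | $\epsilon^{-2/(3p)}$ (if $p>1$) | $\epsilon^{-2/(p+2)}$ |
|---|---|---|---|
| height | $\epsilon$ | $\tau^{-p}$ | $\tau^{-1}$ |
| estimate | $\epsilon^{-d/2}$ | $\epsilon^{-(d-1)(1+1/p)/3}$ | $\epsilon^{-2(d-p)/(p+2)}$ |

This proves (11).

**Entropy.** The function $\sum_kJ_{k,a_k}$ is specified by $O(\ell)$ ordered lists containing $O(\epsilon^{-\gamma}\ell^{3/2})$ ellipsoids and affine functions in total. All parameters are bounded, and all semiaxes are $\gtrsim\epsilon$. Rounding to precision $\epsilon^C$, with $C$ a large constant, changes the function by $O(\epsilon)$ in $L^2$. Therefore
$$H_{C'\epsilon\ell}(\mathcal{AC}_p)\lesssim\epsilon^{-\gamma}\ell^{5/2},$$
which implies the upper bound in Theorem 2.

**Expansion.** Write $I_{k,a_k}=\sum_A(I_{k,A}-I_{k,2A})$, a finite sum over $A=2^ja_k$. On $\Omega$,
$$I_{k,A}-I_{k,2A}=\sum_{i,i'}\varphi_i^A\varphi_{i'}^{2A}\,(l_i^A-l_{i'}^{2A}).$$
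Each nonzero term involves an active cell, and each cell occurs $O(1)$ times. By (10), $|l_i^A-l_{i'}^{2A}|\lesssim A$ on $E_i$.

In coordinates where $E_i$ is the unit ball, the term is thus a smooth function $\psi$ supported in $[-1,1]^d$, with $|\partial_1\cdots\partial_d\psi|\lesssim A$. The identity
$$\psi(x)=\int_{[-1,1]^d}\partial_1\cdots\partial_d\psi(t)\,\mathbf 1\{t_j\le x_j\le1\text{ for all }j\}\,dt$$
represents it by parallelepipeds of volume $\lesssim|E_i|$, with total mass $\lesssim A$.

By Cauchy–Schwarz, height $A$ contributes $\lesssim A\tau_k^{-p/2}N_k(A)^{1/2}$ to $\int|R|^{1/2}d|\nu|$. It contributes $\lesssim AN_k(A)$ to $\int d|\nu|$. Also $N_k(A)\le(a_k/A)^{d/2}N_k(a_k)$. For $d\ge4$, the sums over $A$ are therefore dominated by $A=a_k$, except for a factor $\ell$ in the first sum when $d=4$. Summing over $k$, with (11) and $a_k\le1$, proves the three bounds of Theorem 3.

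If $d\ge5$ and $p>p_*$, use $a_k=\epsilon\tau_k^{q/2}$ instead, with $p_*<q<p$. The errors $a_k\tau_k^{-p/2}$ now decay geometrically. The first bound in $W$ gives
$$N_k(a_k)\lesssim\epsilon^{-d/2}(k+1)^{1/2}\,\tau_k^{(2(d-1)-q(d+2))/4},$$
and the exponent of $\tau_k$ is negative. All sums converge without logarithmic factors. ∎

## Appendix E Lower Bounds in Theorems 2 and 4

Fix a nonzero smooth bump supported in $(0,1)^d$. Let $\psi_1,\dots,\psi_N$ be copies of it, multiplied by a small $a$ and rescaled to disjoint boxes. The boxes fill a fixed fraction of a region of volume $V$. Consider
$$f_\zeta=c\Big(f_0+\sum_i\zeta_i\psi_i\Big),\qquad\zeta\in\{0,1\}^N.$$
With $\epsilon^2=a^2V$, each bump has squared norm $\asymp\epsilon^2/N$. We make three choices.

1. *Smooth bumps.* Take $f_0=0$, $V=1$ and cubes of side $\sqrt a$. Then $N\asymp\epsilon^{-d/2}$.

2. *Steep bumps, for $p<d$.* Take $f_0=0$ and cubes of side $a$ inside a cube of volume $V=a^p$. The Hessians are $O(1/a)$, and $N\asymp a^{p-d}=\epsilon^{-2(d-p)/(p+2)}$.

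3. *A wrinkled ridge, for $1\le p<\infty$.* Use the slab $0\le x_1\le a$, so $V=a$, and boxes $a\times h\times\dots\times h$ with $h=a^{(1+1/p)/2}\ge a$. Then
$$\nabla^2\psi_i\succeq-Ca\operatorname{diag}(a^{-2},h^{-2},\dots,h^{-2}).$$
Let $f_0(x_1)$ be smooth and convex, with bounded values and slopes, and with $f_0''\ge C/a$ on $[0,a]$. Then $\nabla^2f_\zeta\succeq-cCa^{-1/p}I$, and $N\asymp h^{1-d}=\epsilon^{-(d-1)(1+1/p)/3}$.

In each case $f_\zeta$ is smooth, with values and slopes $O(c)$. It is $O(cV^{-1/p})$-weakly convex, and it equals the convex function $cf_0$ outside a set of measure $V$. For small $c$ it therefore lies in $\mathcal{AC}_p$, and in $\mathcal D_p$ when $1\le p<\infty$.

One of these choices has $N\asymp\epsilon^{-\gamma}$. (For $p<1$ the middle term in the definition of $\gamma$ is dominated by the last, and for $p\ge d$ the last is nonpositive.) The Varshamov–Gilbert bound gives $e^{c'N}$ functions at mutual distance $\gtrsim\epsilon$. This proves the lower bound in Theorem 2.

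For Theorem 4, choose $a$ so that $\epsilon^2/N\asymp1/n$. Neighboring hypotheses then have bounded Kullback–Leibler divergence. Assouad's lemma [Tsybakov, 2009, Ch. 2] gives risk $\gtrsim\epsilon^2\asymp n^{-2/(2+\gamma)}$. ∎

## Appendix F Risk Upper Bounds

*Proof of the upper bound in Theorem 4.* Take a minimal $\delta$-net of $\mathcal{AC}_p$, clip its members to $[-L,L]$, and minimize the squared error over it. For a fixed member $g$, the excess loss $(g-f)^2-2\xi(g-f)$ satisfies Bernstein's moment condition, with variance parameter at most a constant times its mean. Bernstein's inequality and a union bound give risk $\lesssim\delta^2+(1+H_\delta)/n$. Take $\delta=n^{-1/(2+\gamma)}\log n$ and apply Theorem 2. ∎

*Proof of Theorem 5.* Write $\mu=\kappa\lambda$, and let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product. For $|t|\le1/\varsigma$, (2) gives
$$\mathsf Ee^{t\xi\mathbf 1_R(X)}\le e^{b|R|\varsigma^2t^2}.$$
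Taking $t=\pm\lambda/(\varsigma\omega_R)$ yields
$$\Pr\big(|\langle\xi,\mathbf 1_R\rangle_n|>u\lambda\omega_R\big)\le2n^{b-u/\varsigma}.$$
Let $T_\xi=\max_R|\langle\xi,\mathbf 1_R\rangle_n|/\omega_R$. Define $T_\varepsilon$ in the same way for independent random signs $\varepsilon_i$, which obey the same tail bound with $\varsigma=1$. Since $\mathcal R$ has $n^{O(d^2)}$ members, for large $\kappa$,
$$\mathsf E(T_\xi-\mu/4)_++\mathsf E\big(T_\varepsilon-\mu/(16L)\big)_+\lesssim n^{-2}.\tag{12}$$

For any fixed feasible $\alpha$, optimality in (3) gives
$$\|G_{\hat\alpha}-f\|_n^2+\tfrac\mu2\|\hat\alpha\|_\omega\le\|G_\alpha-f\|_n^2+\tfrac{3\mu}2\|\alpha\|_\omega+4n(T_\xi-\mu/4)_+.$$
Clipping can only reduce the first term.

Let $q_\alpha=(\operatorname{clip}G_\alpha-f)^2$, which is a $4L$-Lipschitz function of $G_\alpha$. Symmetrization and the contraction inequality remain valid with an additive penalty inside the supremum [Meir & Zhang, 2003]. With suprema over feasible $\alpha$, they give
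$$\mathsf E\sup_\alpha\Big[(\mathsf P-\mathsf P_n)q_\alpha-\tfrac\mu2\|\alpha\|_\omega\Big]\le\mathsf E\sup_\alpha\Big[8L\langle\varepsilon,G_\alpha\rangle_n-\tfrac\mu2\|\alpha\|_\omega\Big]\lesssim\frac1n,$$
where $\mathsf P_n$ is the empirical measure and the last step uses (12). Combining the two displays,
$$\mathsf E\|\hat f-f\|^2_{L^2(\mathsf P)}\le b\|G_\alpha-f\|^2_{L^2(\Omega)}+\tfrac{3\mu}2\|\alpha\|_\omega+\frac Cn.\tag{13}$$

Apply Theorem 3 with $\epsilon^{2+\gamma}=\lambda^2$, and round each parallelepiped to a member of $\mathcal R$. Each indicator changes on a set of volume $O(n^{-4})$. Since $\int d|\nu|=o(n)$, the mixture changes by $O(1/n)$ in $L^2$, and the resulting coefficient vector is feasible. By (13), the risk is
$$\lesssim\epsilon^2\ell^2+\lambda\epsilon^{1-\gamma/2}\ell^{9/4}+\lambda^2\epsilon^{-\gamma}\ell^{3/2}\lesssim(\log n/n)^\beta\log^{9/4}n.$$
For $d\ge4$ we have $\beta\le\frac12$, which gives the first claim. When $d\ge5$ and $p>p_*$, the factors of $\ell$ are absent, which gives the second. ∎
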